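\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\lead}{\mathrm{lead}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MkU}{\ensuremath{\mathrm{M}k\mathrm{U}}}

\title{Margin Thresholds for Electoral Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most of the 21 NP-hard standard control problems under plurality, approval, and Condorcet voting are inapproximable, because it is NP-hard to find any successful attack. We ask whether this remains true when some attack succeeds with $\delta$ ballots to spare. For unweighted votes and unique winners, and assuming $\mathrm{P}\neq\mathrm{NP}$, we determine for all 21 problems the order of the least $\delta$ at which a successful attack can be found in polynomial time. With $m$ candidates and $n$ voters, this threshold is exactly $1$ for two problems, $\Theta(\sqrt m)$ for seven, and $\Theta(n)$ for twelve. For six of the twelve it is asymptotically $n/2$. For the two candidate-deletion problems, it is at most $(1-\varepsilon)n$ for some constant $\varepsilon>0$ if and only if Minimum $k$-Union has a constant-factor approximation. Partition of voters under Condorcet is unusual. Above its threshold the chair can win in polynomial time, yet cannot efficiently keep any constant fraction of the available margin unless $\mathrm{FPT}=\mathrm{W}[1]$.
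\end{abstract}

\section{Introduction}

Whoever organizes an election may be able to decide who runs, who votes, and how the election is split into rounds. Using these powers to make a chosen candidate win or lose is called \emph{electoral control}, and the organizer is called the chair. Following Bartholdi, Tovey, and Trick~\cite{BTT92} and Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}, a voting rule is said to resist a type of control if the chair's problem is NP-hard. Plurality, approval, and Condorcet voting together have 21 such resistances among the standard control types.

Bui, Chavrimootoo, Le, and Nguyen~\cite{BCLN}, continuing the work of Brelsford~\cite{Bre07}, examined whether these resistances survive approximation. In their classification, 18 of the 21 problems have no approximation algorithm at all unless $\mathrm P=\mathrm{NP}$. Their argument is that even finding a feasible solution is NP-hard, so allowing the chair a more expensive attack does not help.

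The successful attacks in their inapproximability reductions are decided by a single vote. A chair who is slightly unsure about turnout cannot rely on such an attack, and is most dangerous in elections where some attack works with room to spare. This suggests the following question.
\begin{quote}
\emph{How decisive must the best attack be before the chair can efficiently find an attack that works?}
\end{quote}
We call an attack \emph{$\delta$-safe} if it still works after up to $\delta$ arbitrary ballots are added to each election that it gives rise to. This notion applies to every control type, including the partition types, which have no evident cost to minimize. To our knowledge, the least $\delta$ that makes control tractable has not been studied.

\paragraph{Contributions}
We determine this threshold up to a constant factor for all 21 problems, with unweighted votes and unique winners, assuming $\mathrm P\neq\mathrm{NP}$. Table~\ref{tab} lists the results. Problems that are equally inapproximable behave very differently. One spare ballot removes plurality's resistance to partition of voters. Every other resistance to voter control disappears at $\Theta(\sqrt m)$ spare ballots, however large the electorate is. Plurality's resistance to candidate control survives a landslide.

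\begin{table}[ht]
\centering\small
\begin{tabular}{llccl}
\toprule
Rule & Control types & Hard at & Easy at & Results\\
\midrule
Plurality & CCPV-TP, DCPV-TP & $0$ \cite{HHR07} & $1$ & \ref{t:one}\\
\midrule
Approval & CCAV, CCDV, CCPV-TE/TP & $\gamma\sqrt m$ & $K\sqrt m$ & \ref{t:linear}, \ref{t:sqrt}\\
Condorcet & CCAV, CCDV & $\gamma\sqrt m$ & $K\sqrt m$ & \ref{t:linear}, \ref{t:sqrt}\\
Condorcet & CCPV & $\gamma\sqrt m$ & $K\sqrt m$ & \ref{t:tie}, \ref{t:sqrt}\\
\midrule
Plurality & CCAC, DCAC & $(\frac12-\varepsilon)n$ & $(n+1)/2$ & \ref{p:half}, \ref{t:landslide}\\
Plurality & DCPC-TE/TP, DCRPC-TE/TP & $(\frac12-\varepsilon)n$ & $(n+1)/2$ & \ref{p:half}, \ref{t:landslide}\\
Plurality & CCPC-TE/TP, CCRPC-TE/TP & $(\frac12-\varepsilon)n$ & $n+1$ & \ref{p:half}, \ref{t:landslide}\\
Plurality & CCDC, DCDC & $(\frac12-\varepsilon)n$ & $n+1$ & \ref{p:half}, \ref{t:landslide}, \ref{t:mku}\\
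\bottomrule
\end{tabular}
\caption{``Easy at $\delta$'' means that a successful attack can be found in polynomial time whenever a $\delta$-safe one exists. ``Hard at $\delta$'' means that it is NP-hard to distinguish instances with a $\delta$-safe attack from instances with no successful attack. Here $\gamma,K>0$ are absolute constants and $\varepsilon>0$ is an arbitrarily small constant.}
\label{tab}
\end{table}

Two entries have more structure. The first is partition of voters under Condorcet. Our algorithm may win by arranging an exact tie in one part, and some large loss of safety is unavoidable: no polynomial-time algorithm keeps a constant fraction of the best safety unless $\mathrm{FPT}=\mathrm W[1]$. An additive loss of $\varepsilon n$ is achievable in time $m^{O(1/\varepsilon^2)}$ times a polynomial, and the order of this exponent is optimal under the Exponential Time Hypothesis (Theorems~\ref{t:ptas} and~\ref{t:w1}).

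The second is deletion of candidates under plurality. Bui et al.\ ask for control problems that are equivalent, in a suitable sense, to Minimum $k$-Union. We give one such equivalence. Each deletion problem is easy at $(1-\varepsilon)n$ for some $\varepsilon>0$ exactly when Minimum $k$-Union has a constant-factor approximation (Theorem~\ref{t:mku}).

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$ and abbreviate the Exponential Time Hypothesis as ETH. For $Q$ a power of two, $H_Q$ is the Sylvester--Hadamard matrix of order $Q$. Its entries are $\pm1$, its rows are pairwise orthogonal, and its first row is all ones. All of our algorithms and reductions are deterministic.

\subsection{Elections and Election Systems}

An election $(C,V)$ has a candidate set $C$ and a list $V$ of unweighted votes. In a ranking, a set stands for its members in a fixed order, and ``$\cdots$'' stands for all candidates not otherwise listed.
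\begin{itemize}
\item \textbf{Plurality:} Votes are rankings. A candidate's score is its number of first places, and the candidates of highest score win.
\item \textbf{Approval:} Votes are sets of approved candidates. A candidate's score is its number of approvals, and the candidates of highest score win.
\item \textbf{Condorcet:} Votes are rankings. A candidate wins if it is preferred to each other candidate by a strict majority. There may be no winner.
\end{itemize}

Under Condorcet, let $\sigma_v(a,b)$ be $1$ if vote $v$ prefers $a$ to $b$, and $-1$ if it prefers $b$ to $a$. Under approval, let $\sigma_v(a,b)\in\{-1,0,1\}$ be the points $v$ gives to $a$ minus those it gives to $b$. For a list of votes $W$ and a vector $y\in[0,1]^V$, put
\[
\lead_W(a,b)=\sum_{v\in W}\sigma_v(a,b),\qquad \lead_y(a,b)=\sum_{v\in V}y_v\sigma_v(a,b).
\]
Under both rules, $a$ is the unique winner exactly when its lead over every other participant is positive. Leads do not depend on which other candidates take part.

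\subsection{Electoral Control Problems}

We use the standard problems as stated in~\cite{BCLN}. Each has a distinguished candidate, called $p$ unless we say otherwise. In constructive control (CC) the goal is that $p$ be the unique winner. In destructive control (DC) the goal is that $p$ not be the unique winner. The \emph{actions} are as follows.
\begin{itemize}
\item AC and AV: add at most $k$ candidates, or votes, from a given pool.
\item DC and DV: delete at most $k$ candidates other than $p$, or at most $k$ votes.
\item PV: partition $V$ into $V_1,V_2$. The candidates who advance from $(C,V_1)$ or $(C,V_2)$ meet in a final election with votes $V$.
\item RPC: partition $C$ into $C_1,C_2$. The candidates who advance from $(C_1,V)$ or $(C_2,V)$ meet in the final.
\item PC: as RPC, except that all of $C_2$ goes directly to the final.
\end{itemize}
Parts may be empty. Under the ties-promote rule (TP) all winners of a subelection advance. Under the ties-eliminate rule (TE) only a unique winner does. The two coincide for Condorcet. We let $m\ge2$ and $n\ge1$ count all candidates and all votes of an instance, pools included.

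\subsection{Safety and Thresholds}

\begin{definition}
Let $\delta\ge0$ be an integer. An action is \emph{$\delta$-safe} if it achieves the chair's goal however an adversary adds up to $\delta$ ballots to each election that is held. Ballots added to one election do not count in another. For real $\delta\ge0$, $\delta$-safe means $\lceil\delta\rceil$-safe. A $0$-safe action is \emph{successful}.
\end{definition}

\begin{definition}
Let $\delta$ be a function of $m$ and $n$. A control problem is \emph{easy at $\delta$} if some polynomial-time algorithm outputs a successful action on every instance that has a $\delta$-safe action. It is \emph{hard at $\delta$} if it is NP-hard to distinguish instances with a $\delta$-safe action from instances with no successful action.
\end{definition}

Actions always respect the budget $k$. Easiness is preserved when $\delta$ grows, and hardness when $\delta$ shrinks. Success can be checked in polynomial time, so no problem is both easy and hard at the same $\delta$ unless $\mathrm P=\mathrm{NP}$.

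\begin{lemma}\label{l:safe}
Consider CCPV under approval or Condorcet. Let $\delta\ge0$ be an integer and let $D_\delta=\{c\ne p\mid \lead_V(p,c)\le\delta\}$. A partition is $\delta$-safe if and only if there is a part from which $p$ advances whatever the adversary does, and the adversary cannot make any member of $D_\delta$ advance. Under Condorcet this holds if and only if, after possibly swapping the parts,
\begin{enumerate}
\item $\lead_{V_1}(p,c)>\delta$ for all $c\neq p$, and
\item for each $d\in D_\delta$ there is an $r\neq d$ with $\lead_{V_2}(r,d)\ge\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding $\delta$ ballots changes each lead by at most $\delta$. Adding $\delta$ ballots that rank $a$ first, or approve only $a$, raises all leads of $a$ by exactly $\delta$. So $p$ is certain to win a final exactly when $p$ takes part and no member of $D_\delta$ does. Both claims follow, because the adversary treats the two parts independently.
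\end{proof}

\section{Algorithms}

We begin with plurality, where the arguments are elementary, and then treat voter control under approval and Condorcet.

\subsection{Plurality}

Partition of voters under plurality is in P with TE and NP-complete with TP~\cite{HHR07}. We show that one spare ballot lets the chair use simple partitions of the kind that solve the TE case.

\begin{theorem}\label{t:one}
Plurality-CCPV-TP and plurality-DCPV-TP are easy at $1$.
\end{theorem}
\begin{proof}
A vote is \emph{for} the candidate it ranks first. Let $s_c$ be the number of votes for $c$. The partition $(V,\emptyset)$ promotes everyone, so we may assume that the chair's goal fails in $(C,V)$. Let $(V_1,V_2)$ be $1$-safe. Note that one extra ballot can turn any winner of a part into its unique winner.

\emph{Constructive case.} For $q\neq p$, let $\Pi_q$ be a partition whose first part consists of all votes for $p$ and of $\min(s_c,s_p-1)$ votes for each $c\notin\{p,q\}$. The algorithm tries each $\Pi_q$.

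If $p$ is not the unique winner of a part, the adversary can stop $p$ from advancing there. So we may assume that $p$ uniquely wins $V_1$, and in particular $s_p\ge1$. The scores $t_c$ in $V_2$ then satisfy $t_c\ge s_c-s_p+1$ for $c\ne p$. Also, $p$ is not a winner of $V_2$, as otherwise $p$ would uniquely win $(C,V)$. Among the winners of $V_2$ choose $q$ with $s_q$ largest. Then $s_q\ge t_q\ge 1$. The adversary can make the final $\{p,q\}$, so $p$ wins that final.

If $s_p=1$, then $V_1$ is the single vote for $p$ and $\Pi_q=(V_1,V_2)$. Suppose that $s_p\ge2$. In the second part of $\Pi_q$, candidate $q$ has $s_q$ votes, $p$ has none, and any other $c$ has $\max(0,s_c-s_p+1)$. If $t_c<t_q$, this is at most $t_c<s_q$. If $t_c=t_q$, it is less than $s_q$ because $s_c\le s_q$. Thus $p$ and $q$ uniquely win the two parts, and $\Pi_q$ is successful.

\emph{Destructive case.} Now $p$ uniquely wins $(C,V)$. Suppose first that $p$ wins neither part, and let $q_i$ be a winner of $V_i$. Then $q_1\ne q_2$, both have positive scores, and $s_{q_1}+s_{q_2}\ge s_p+2$. So we can put all votes for $q_i$, and at most $s_{q_i}-1$ votes for $p$, into part $i$ for $i=1,2$. Wherever the other votes go, $p$ does not advance.

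Suppose instead that $p$ is a winner of, say, $V_1$. For every winner $q$ of $V_2$ the adversary can make the final $\{p,q\}$. So every such $q$ differs from $p$, and $p$ does not uniquely win $\{p,q\}$. As $p$ is not a winner of $V_2$, we have $s_q\ge1$. Separating the votes for $q$ from all other votes gives the final $\{p,q\}$ and succeeds. The algorithm tries all choices of $q_1,q_2$ and of $q$.
\end{proof}

\begin{proposition}\label{p:half}
Under plurality, CCAC, DCAC, DCPC-TE/TP, and DCRPC-TE/TP are easy at $(n+1)/2$. The other six candidate-control problems are easy at $n+1$.
\end{proposition}
\begin{proof}
Suppose that an action is $\delta$-safe with $\delta>n/2$. For CCAC, $p$ has more than $n/2$ votes after the additions, so adding nobody also succeeds.

For the destructive problems, let the adversary add $\lceil\delta\rceil$ ballots for $p$ to each election in which $p$ runs. In one of them $p$ is not the unique winner, so some rival $d$ there has more than $n/2$ of the original votes. For DCAC it suffices to add $d$ alone, or nobody if $d$ is already running. For the partition problems, $C_1=\{p,d\}$ eliminates $p$.

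With $n+1$ ballots per election, the adversary can make any undeleted candidate the unique overall winner. So in the other six problems, the only action that can be $(n+1)$-safe is the deletion of all rivals in CCDC.
\end{proof}

\subsection{Approval, Condorcet, and Voter Control}

We use the following standard rounding bounds.

\begin{lemma}\label{l:round}
There is a constant $K_0$ such that, given $A\in\{-1,0,1\}^{r\times n}$ and a rational $y\in[0,1]^n$, one can find in polynomial time an $x\in\{0,1\}^n$ with
\[
\|A(x-y)\|_\infty\le K_0\min\bigl\{\sqrt r,\ \sqrt{n\ln(2r)}\bigr\}.
\]
\end{lemma}
\begin{proof}
The second bound is derandomized independent rounding~\cite{Rag88}. For the first we recall the argument of~\cite{LSV86}. It relies on Spencer's theorem~\cite{Spe85} in the deterministic polynomial-time form of~\cite{BS13}: given at most $2r$ sets on at most $2r$ points, one can sign the points so that every set has sum $O(\sqrt r)$ in absolute value.

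Replace $y$ by a vertex of $\{y'\in[0,1]^n\mid Ay'=Ay\}$, which has at most $r$ fractional coordinates. Truncate these to $b=\lceil\log_2r\rceil$ binary digits, at a cost of at most $1$ per row. For $i=b,\dots,1$, apply Spencer's theorem to the coordinates that are odd multiples of $2^{-i}$, taking as sets the positive and the negative entries of each row. Move each such coordinate by $2^{-i}$ in the direction of its sign. The result is integral, and the total error is at most $1+\sum_i2^{-i}O(\sqrt r)$.
\end{proof}

Put $E=\lceil K_0\sqrt{2m}\,\rceil$ and fix an integer constant $K$ such that $K\sqrt m\ge2E+1$ for all $m$.

\begin{theorem}\label{t:linear}
Consider CCAV or CCDV under approval or Condorcet, or approval-CCPV-TE/TP. Given an integer $\delta\ge K\sqrt m$ and an instance with a $\delta$-safe action, one can find a $(\delta-K\sqrt m)$-safe action in polynomial time. In particular, these six problems are easy at $K\sqrt m$.
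\end{theorem}
\begin{proof}
Let $\delta'=\delta-2E-1\ge0$. We find a $\delta'$-safe action.

An addition or deletion of votes is $\delta$-safe exactly when all resulting leads of $p$ exceed $\delta$. These leads are affine functions of the indicator vector of the selected votes, with coefficients in $\{-1,0,1\}$. By linear programming, find a fractional selection of total size at most $k$ that makes all of them at least $\delta$. Round it by Lemma~\ref{l:round}, using the $m-1$ lead rows and the all-ones row. Then drop at most $E$ selected votes to restore the budget. Every lead of $p$ is at least $\delta-2E>\delta'$.

For approval-CCPV, take a $\delta$-safe partition in which $p$ always advances from $V_1$, and let $q$ be a winner of $V_2$. Under either tie rule, Lemma~\ref{l:safe} gives
\[
\lead_{V_1}(p,c)\ge\delta\quad(c\neq p),\qquad \lead_{V_2}(q,d)\ge\delta\quad(d\in D_\delta).
\]
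Indeed, if one of the latter inequalities failed, then $\delta$ ballots approving only $d$ would make $d$ the unique winner of $V_2$. Try every $q$, solve the linear relaxation of these fewer than $2m$ inequalities, and round a solution. All the displayed leads are then at least $\delta-E>\delta'$. So despite $\delta'$ extra ballots, $p$ uniquely wins the first part and no member of $D_\delta\supseteq D_{\delta'}$ wins the second.
\end{proof}

\subsection{Condorcet and Partition of Voters}

The same approach does not apply directly to Condorcet-CCPV. In Lemma~\ref{l:safe}, each $d\in D_\delta$ may be stopped by a different rival, so there are exponentially many linear programs to try. We avoid this search by observing that the Condorcet winner cannot change gradually from one candidate to another without passing through an election that has no winner.

\begin{theorem}\label{t:tie}
Condorcet-CCPV is easy at $K\sqrt m$.
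\end{theorem}
\begin{proof}
Let $\delta=\lceil K\sqrt m\rceil$. A vector $y\in[0,1]^V$ specifies the fraction of each vote that goes to $V_2$. Define the polytope
\[
P=\{y\in[0,1]^V\mid \lead_{\mathbf 1-y}(p,c)\ge\delta\text{ for all }c\ne p\}.
\]
Call $y$ \emph{clear} if each $d\in D_0$ has a rival $r(d)\neq d$ with $\lead_y(d,r(d))\le0$. By Lemma~\ref{l:safe}, a $\delta$-safe partition gives a clear point of $P$.

We first compute a clear point. Find any $y^0\in P$. If it is not clear, some $d\in D_0$ has all its leads positive at $y^0$. Since $P$ has a clear point, for some $r\ne d$ there is a $y^1\in P$ with $\lead_{y^1}(d,r)\le0$. We find one by solving at most $m-1$ linear programs. Let $y$ be the first point on the segment from $y^0$ to $y^1$ at which some lead of $d$ equals $0$. At $y$, candidate $d$ ties with a rival and no candidate has a positive lead over $d$. Hence $y$ is clear, and $y\in P$ by convexity.

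Round the clear point by Lemma~\ref{l:round}. This gives a partition with
\[
\lead_{V_1}(p,c)\ge\delta-E\quad(c\ne p),\qquad \lead_{V_2}(d,r(d))\le E\quad(d\in D_0).
\]
If no member of $D_0$ wins $V_2$, the partition is successful. Otherwise let $w\in D_0$ win $V_2$. As long as $w$ wins $V_2$, move one vote that prefers $w$ to $r(w)$ from $V_2$ to $V_1$. This stops after at most $E$ moves. A move changes each lead by one, so all leads of $w$ in $V_2$ are still nonnegative at the end. Thus $V_2$ now has no Condorcet winner. All leads of $p$ in $V_1$ are at least $\delta-2E>0$, so $p$ is the only finalist.
\end{proof}

The partition just constructed may be undone by a single ballot. With more time, most of the safety can be kept. The proof uses the potential argument behind weak regularity lemmas~\cite{FK99,TTV09}.

\begin{theorem}\label{t:ptas}
Given a Condorcet-CCPV instance and a rational $\varepsilon\in(0,1)$, one can compute in time $m^{O(1/\varepsilon^2)}$ times a polynomial a partition with the following property. For every integer $\delta\ge\varepsilon n$ such that a $\delta$-safe partition exists, the computed partition is $(\delta-\varepsilon n)$-safe.
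\end{theorem}
\begin{proof}
By Lemma~\ref{l:safe} we can compute how safe a given partition is. It therefore suffices to list a set of partitions that includes a good one. Let $\theta=\varepsilon/2$. If $K_0\sqrt{n\ln(2m^2)}>\theta n$, then $2^n=m^{O(1/\varepsilon^2)}$ and we list all partitions.

Otherwise, let $x$ be the indicator vector of $V_2$ in a $\delta$-safe partition, and consider the following process. Start with $y=\frac12\mathbf 1$. While some pair $(a,b)$ has $\langle\sigma(a,b),x-y\rangle>\theta n$, add $\theta\sigma(a,b)$ to $y$ and clip each coordinate to $[0,1]$. The addition lowers $\|x-y\|_2^2$ by more than $2\theta^2n-\theta^2n=\theta^2n$, and clipping does not raise it. Its initial value is $n/4$, so there are at most $1/\varepsilon^2$ steps. Since $\sigma(b,a)=-\sigma(a,b)$, at the end every lead at $y$ is within $\theta n$ of the same lead at $x$.

The final $y$ is determined by the sequence of pairs used. Enumerate all sequences of at most $1/\varepsilon^2$ pairs, and round each resulting vector by Lemma~\ref{l:round} with one row per pair. In one of the partitions obtained, all leads in both parts are within $\lfloor\varepsilon n\rfloor$ of those of the $\delta$-safe partition. By Lemma~\ref{l:safe} it is $(\delta-\lfloor\varepsilon n\rfloor)$-safe.
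\end{proof}

\section{Hardness}

We first match the $\sqrt m$ bounds, then treat candidate control, and finally show that the exponent in Theorem~\ref{t:ptas} has the right order under ETH.

\subsection{Approval, Condorcet, and Voter Control}

All seven reductions start from the following problem. For a function $a$ on $U$ and a set $X\subseteq U$, write $a(X)=\sum_{u\in X}a(u)$.

\begin{center}\small
\begin{tabular}{lp{0.78\textwidth}}
\toprule
\multicolumn{2}{c}{\textsc{Gap Balancing}}\\
\midrule
\textbf{Given:} & A set $U$ whose size $N$ is divisible by $4$, an integer $g$ with $2\le g<N/4$, and a nonempty family $\cala$ of at most $3N$ functions $a\colon U\to\{\pm1\}$ that is closed under negation and has $a(U)=0$ for all $a$.\\
\textbf{Yes:} & Some $X\subseteq U$ is \emph{perfect}: $|X|=N/2$ and $a(X)=0$ for all $a\in\cala$.\\
\textbf{No:} & No $X\subseteq U$ is \emph{balanced}, where balanced means $\bigl||X|-N/2\bigr|\le3g$ and $|a(X)|\le3g$ for all $a\in\cala$.\\
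\bottomrule
\end{tabular}
\end{center}

The next lemma is a variant of the discrepancy hardness theorem of Charikar, Newman, and Nikolov~\cite{CNN11}, and it uses their Hadamard amplification. We give a proof because our reductions need the condition $a(U)=0$.

\begin{lemma}\label{l:bal}
For some constant $\gamma_1>0$, \textsc{Gap Balancing} is NP-hard with $g=\lfloor\gamma_1\sqrt N\rfloor$.
\end{lemma}
\begin{proof}
A two-coloring \emph{splits} a four-element set if it gives each color to two of its elements. The following is NP-hard for some constant $\gamma_0>0$ (Guruswami~\cite{Gur04}; see \cite[Lemma~3.2]{SZ22} for this form). Given four-element sets, with each element in at most three of them, distinguish whether some coloring splits all sets or every coloring leaves at least a $\gamma_0$ fraction unsplit. Add disjoint sets on new elements until the number $M$ of sets is a power of two. In the second case at least $\gamma_0M/2$ sets are then always unsplit. We may assume that $M$ exceeds any fixed constant.

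Let $U$ consist of the triples $(T,e,i)$ with $T$ a set, $e\in T$, and $i\in[2]$. Thus $N=8M$. Each element $e$ has an even number of triples, which we arrange in a cycle. Taking alternate edges of all these cycles gives two perfect matchings of $U$, each with $4M$ pairs. (A cycle of length two gives the same pair to both.) The family $\cala$ consists of the following functions and their negations.
\begin{enumerate}
\item For each nonconstant row $h$ of $H_M$, the function $(T,e,i)\mapsto h_T$.
\item For each of the two matchings and each row $h$ of $H_{4M}$, the function with values $h_j$ and $-h_j$ on the first and second member of the $j$th pair.
\end{enumerate}
There are at most $18M\le3N$ functions, and each sums to zero. If a coloring splits all sets, the triples whose element has the first color form a perfect set.

Conversely, let $X$ be balanced. Let $z_T$ be the number of triples of $T$ in $X$, minus $4$. Then $|\langle h,z\rangle|\le3g$ for every row $h$ of $H_M$, including the constant row. Parseval's identity gives $\|z\|_2^2\le9g^2$, so $z_T\ne0$ for at most $9g^2$ sets. In the same way, each matching has at most $9g^2$ pairs with exactly one member in $X$. So at most $18g^2$ elements have some but not all of their triples in $X$, and these elements lie in at most $54g^2$ sets. Color each element according to whether all of its triples are in $X$. At most $63g^2\le504\gamma_1^2M$ sets are unsplit. For small enough $\gamma_1$ this is less than $\gamma_0M/2$.
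\end{proof}

\begin{theorem}\label{t:sqrt}
For some constant $\gamma>0$, CCAV, CCDV, and CCPV-TE/TP under approval, and CCAV, CCDV, and CCPV under Condorcet, are hard at $\gamma\sqrt m$.
\end{theorem}
\begin{proof}
For each problem we construct an instance with $m\le6N+3$ in which a perfect set gives a $(g-1)$-safe action and every successful action gives a balanced set. The theorem then follows from Lemma~\ref{l:bal}. Let $U_a=\{u\mid a(u)=1\}$, so that $|U_a|=N/2$ and $|X\cap U_a|=(|X|+a(X))/2$. As $\cala$ is closed under negation, a one-sided bound on all the $a(X)$ bounds their absolute values.

\medskip\noindent\emph{Approval-CCAV and approval-CCDV.}
The candidates are $p$ and $c_a$ for $a\in\cala$, and $k=N/2$. For CCAV, $N/4-g$ registered votes approve everyone but $p$, and each $u\in U$ is a pool vote approving $p$ and the $c_a$ with $u\notin U_a$. For CCDV, $N/4+g$ votes approve only $p$, and each $u\in U$ is a vote approving the $c_a$ with $u\in U_a$. Deleting a vote that approves only $p$ never helps.

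In both instances, selecting $X\subseteq U$ gives $p$ the lead $|X\cap U_a|-N/4+g$ over $c_a$. This equals $g$ if $X$ is perfect. If $X$ is successful, then $|X|+a(X)>N/2-2g$ for all $a$. Averaging over $a$ and $-a$ gives $|X|>N/2-2g$, and $|X|\le N/2$ gives $a(X)>-2g$. So $X$ is balanced.

\medskip\noindent\emph{Condorcet-CCAV.}
The candidates are $p$, the $c_a$, $d$, and $d'$, and $k=N$. A vote can place any chosen set of rivals below $p$ and the rest above. Since $N/2$ is even, we can therefore choose $N/2+g$ registered votes that give $p$ the lead $g$ over each $c_a$, the lead $g-N/2$ over $d$, and the lead $g+N/2$ over $d'$. Pool vote $u\in U$ ranks $p$ above exactly $d$ and the $c_a$ with $u\in U_a$. After $X$ is added, the leads of $p$ are $g+a(X)$ and $g\pm(|X|-N/2)$. They all equal $g$ if $X$ is perfect, and they are all positive only if $X$ is balanced.

\medskip\noindent\emph{Condorcet-CCDV.}
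The candidates are $p$, the $c_a$, and $d$, and $k=N/2$. Vote $u\in U$ ranks $p$ above exactly the $c_a$ with $u\in U_a$. There are also $N/4+g$ votes $p>\cdots$ and $N/4$ votes $\cdots>p>d$. Suppose that we delete $X\subseteq U$ and $j$ other votes. The lead of $p$ over $d$ is $g-N/2+|X|-j$. Its lead over $c_a$ is at most $g-a(X)+j$, with equality if $j=0$. A perfect $X$ with $j=0$ makes all leads $g$. Success implies $N/2-g+j<|X|\le N/2$, hence $j<g$ and $a(X)<2g$. So $X$ is balanced.

\medskip\noindent\emph{Approval-CCPV-TE/TP.}
The candidates are $p$, $d$, $q$, and the members of $B_i=\{c_{a,i}\mid a\in\cala\}$ for $i\in[2]$. Let $B(u)=\{c_{a,i}\mid u\in U_a,\ i\in[2]\}$. The votes are as follows.
\begin{enumerate}
\item Each $u\in U$ is a vote approving $\{d\}\cup B(u)$.
\item For $i\in[2]$, a group $P_i$ of $N/4+g$ votes approves $\{p\}\cup B_i$.
\item There are $N/2+g$ votes approving only $q$.
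\end{enumerate}
For perfect $X$, let $V_1=X\cup P_1\cup P_2$. In $V_1$ the scores of $p$, $c_{a,i}$, $d$, and $q$ are $N/2+2g$, $N/2+g$, $N/2$, and $0$. In $V_2$ they are $0$, $N/4$, $N/2$, and $N/2+g$. Also $\lead_V(p,q)=g$. So the partition is $(g-1)$-safe.

Now take a successful partition, with $p$ a winner of $V_1$, and let $X=U\cap V_1$. Since $\lead_{V_1}(p,c_{a,3-i})\ge0$, we have
\begin{equation}\label{e:cap}
|X\cap U_a|\le|P_i\cap V_1|\le N/4+g\qquad\text{for all $a$ and $i$}.
\end{equation}
We have $\lead_V(d,p)=N/2-2g>0$, so $d$ cannot be the unique winner of $V_2$. In $V_2$, candidate $d$ leads $p$, because it leads $p$ in $V$ but not in $V_1$. It also leads each $c_{a,i}$, because \eqref{e:cap} gives
\[
\lead_{V_2}(d,c_{a,i})=N/2-|X\cap U_{-a}|-|P_i\cap V_2|\ge N/2-|P_i|>0.
\]
Hence $\lead_{V_2}(q,d)\ge0$, which forces $|X|\ge N/2-g$. By \eqref{e:cap}, $|X|\le N/2+2g$ and $a(X)=2|X\cap U_a|-|X|\le3g$. So $X$ is balanced.

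\medskip\noindent\emph{Condorcet-CCPV.}
We use the same candidates and the following votes.
\begin{enumerate}
\item Each $u\in U$ is a vote $d>B(u)>p>\cdots>q$.
\item For $i\in[2]$, there are $N/4$ votes $B_i>p>d>B_{3-i}>q$.
\item There are $g$ votes $p>d>\cdots>q$.
\item There are $N/2+g$ votes $q>d>\cdots>p$.
\end{enumerate}
Then $\lead_V(d,p)=\lead_V(p,q)=N$. For perfect $X$, let $V_1$ consist of $X$ and all votes of Types 2 and 3. All leads of $p$ in $V_1$ and all leads of $q$ in $V_2$ are at least $g$. So the partition is $(g-1)$-safe.

Now take a successful partition, with $p$ winning $V_1$, and let $X=U\cap V_1$. From $\lead_{V_1}(p,d)>0$ we get $|X|<N/2+g$. Votes of Type 2 contribute zero to the following sum, so
\[
0<\lead_{V_1}(p,c_{a,1})+\lead_{V_1}(p,c_{a,2})\le2\bigl(g-a(X)\bigr).
\]
In $V_2$, candidate $d$ leads $p$, and it leads each $c_{a,i}$ by at least $N-|X|-N/4>0$. As $d$ must not win $V_2$, we have $\lead_{V_2}(q,d)\ge0$, and so $|X|\ge N/2-g$. Thus $X$ is balanced.
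\end{proof}

\subsection{Plurality and Candidate Control}

A vote goes to one of two main candidates only if every candidate it ranks above them is absent. This is a conjunction, which lets us connect candidate control with learning monomials.

We use the following theorem of Feldman, Gopalan, Khot, and Ponnuswami~\cite{FGKP09}. For every constant $\eta>0$, given a list of labeled Boolean examples, it is NP-hard to distinguish whether some conjunction of literals agrees with at least a $1-\eta$ fraction of the labels or every conjunction agrees with at most a $\frac12+\eta$ fraction. The two constant functions count as conjunctions. (The hardness even extends to halfspaces in the second case~\cite{FGRW12}.)

\begin{theorem}\label{t:landslide}
For every constant $\varepsilon\in(0,\frac12)$, all twelve candidate-control problems under plurality are hard at $(\frac12-\varepsilon)n$.
\end{theorem}
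\begin{proof}
Fix a rational $\eta\in(0,\varepsilon/10]$. Let there be $s$ examples, of which $s^-$ are negative. We may assume that $|s^--s/2|\le\eta s$, since otherwise a constant function rules out the second case.

\begin{construction}
Take $t=\lceil\eta^{-2}\rceil$ copies of the list on disjoint sets of variables, and let $B$ be the set of all their literals. Put $n_0=ts$ and $e=\lceil3\eta n_0\rceil$. The candidates are $p$, $c$, $f$, and the members of $B$. The votes are as follows.
\begin{enumerate}
\item For each example of each copy, let $F$ be the set of literals of that copy that are false on the example. There is one vote $F>p>c>\cdots$ if the example is positive, and one vote $F>c>p>\cdots$ if it is negative.
\item There are $e$ votes $c>p>f>\cdots$.
\end{enumerate}
The distinguished candidate is $p$ in the constructive problems and $c$ in the destructive ones. For adding candidates, the pool is $B$. For adding and deleting, $k=|B|$. For CCDC only, $c$ is replaced by $k+1$ clones that appear consecutively and in the same order in every vote. Some clone survives any deletion, and the first surviving clone plays the role of $c$.
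\end{construction}

We have $s\le\eta^2n_0$, $e\le4\eta n_0$, and $n=n_0+e\le(1+4\eta)n_0$. Each member of $B\cup\{f\}$ precedes $p$ or $c$ in at most $s$ votes. It thus scores at most $s$ whenever $p$ or $c$ runs, while $c$ scores at least $e>s$ whenever it runs.

For $B'\subseteq B$, let $\alpha_i$ be the number of examples of copy $i$ that agree with the conjunction of the literals of $B'$ from that copy. In the election on $\{p,c\}\cup B'$, with or without $f$, a vote of Type 1 goes to $p$ or $c$ exactly when its example satisfies this conjunction. Therefore
\begin{equation}\label{e:agree}
\score(p)-\score(c)=\sum_{i=1}^t(\alpha_i-s^-)-e.
\end{equation}

Suppose that every conjunction agrees with at most $(\frac12+\eta)s$ examples. Then \eqref{e:agree} is at most $2\eta n_0-e<0$. So $c$ uniquely wins every election in which it runs, and no action succeeds in any of the twelve problems.

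Suppose instead that some conjunction agrees with at least $(1-\eta)s$ examples, and let $B'$ consist of its literals in all copies. Then \eqref{e:agree} is at least $(\frac12-6\eta)n_0$. Let $R\subseteq B\cup\{f\}$ have at most $1/\eta$ members. Adding $R$ costs $p$ at most $s/\eta\le\eta n_0$ votes. So in the election on $\{p,c\}\cup B'\cup R$, where $c$ is the strongest rival, $p$ is ahead of everyone by at least
\[
(\tfrac12-7\eta)n_0\ge(\tfrac12-9\eta)n>\delta,\qquad\text{where }\delta=\lceil(\tfrac12-10\eta)n\rceil .
\]
The same bound holds on $\{p\}\cup R$, where $p$ scores at least as much and every rival scores at most $s$. Taking $R=\emptyset$ or $R=\{f\}$ shows that adding $B'$, or deleting $B\setminus B'$, is $\delta$-safe.

For the eight partition problems, let $C_1=(B\setminus B')\cup\{f\}$ and $C_2=\{p,c\}\cup B'$. With the adversary's ballots, the election on $C_1$ has at most $n+\delta\le3n_0$ votes, and at least $e$ of them go to $f$. So the set $R$ that advances from it has at most $3n_0/e\le1/\eta$ members. Under PC the final is on $C_2\cup R$. Under RPC, $p$ uniquely wins $C_2$ and the final is on $\{p\}\cup R$. In both cases $p$ uniquely wins the final whatever the adversary does.
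\end{proof}

By Proposition~\ref{p:half}, the constant $\frac12$ is optimal for six of these problems unless $\mathrm P=\mathrm{NP}$. For the deletion problems, what happens close to $n$ is governed by the following problem.

\begin{center}\small
\begin{tabular}{lp{0.7\textwidth}}
\toprule
\multicolumn{2}{c}{\textsc{Minimum $k$-Union} (\MkU)}\\
\midrule
\textbf{Given:} & A list of $M$ finite sets and an integer $t\le M$.\\
\textbf{Solution:} & A choice of $t$ sets from the list.\\
\textbf{Measure:} & The size of their union, to be minimized.\\
\bottomrule
\end{tabular}
\end{center}

We allow empty and repeated sets, which does not affect constant-factor approximability. Indeed, an optimum of $0$ is easy to detect. Otherwise, replace each element by $M$ copies and give each set a new private element. This multiplies the measure of every solution by a factor between $M$ and $2M$.

\begin{theorem}\label{t:mku}
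Let $\mathcal T$ be plurality-CCDC or plurality-DCDC. Then $\mathcal T$ is easy at $(1-\varepsilon)n$ for some constant $\varepsilon\in(0,1)$ if and only if \MkU\ has a polynomial-time constant-factor approximation algorithm.
\end{theorem}
\begin{proof}
Suppose that \MkU\ has a $\rho$-approximation, and let $\varepsilon=1/(2\rho+3)$. Write $S(c,d)$ for the set of votes that rank $c$ above $d$.

For CCDC, delete all rivals if $k\ge m-1$. Otherwise a $(1-\varepsilon)n$-safe action leaves at least $t=m-1-k$ rivals $c$, and their sets $S(c,p)$ have a union of size at most $\varepsilon n$. The approximation algorithm finds $t$ rivals whose union has size at most $\rho\varepsilon n<n/2$. Deleting all other rivals gives $p$ a majority.

For DCDC, a $(1-\varepsilon)n$-safe action leaves some $d\ne p$ with at least $(1-\varepsilon)n$ votes, and we try every $d$. For the right $d$ we have $|S(p,d)|\le\varepsilon n$. There are also $t=\max(0,m-2-k)$ candidates $c\notin\{p,d\}$ whose sets $S(c,d)$ have a union of size at most $\varepsilon n$. Keep only $p$, $d$, and the $t$ candidates found by the approximation algorithm. Then $d$ receives all but at most $(\rho+1)\varepsilon n<n/2$ votes.

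Conversely, suppose that $\mathcal T$ is easy at $(1-\varepsilon)n$. We may take $\varepsilon$ rational, and we put $\beta=\varepsilon/8$. Consider an \MkU\ instance with $N$ elements and optimum $\mathrm{OPT}\ge1$. Choose a prime $q\ge N/\beta$ with $q=O(N)$, and identify the elements with members of $\mathbb Z_q$. For each $s\in[N]$, discard the sets of size greater than $s$. If $M'\ge t$ sets remain, build the following instance.

The candidates are $p$, $c$, and the $M'$ sets, and $k=M'-t$. Let $r=\lfloor\beta q/s\rfloor\ge\beta q/(2s)$. For each $(x,y)\in\mathbb Z_q^2$ there is a vote $F>p>c>\cdots$, where $F$ consists of the sets that meet $\{x+iy\mid0\le i<r\}$. There are also $e=\lceil2\beta q^2\rceil\le3\beta q^2$ votes $c>\cdots$. For DCDC the distinguished candidate is $c$. For CCDC it is $p$, and $c$ is replaced by $k+1$ clones as before.

For uniformly random $(x,y)$, the $r$ points $x+iy$ are uniform and pairwise independent. So any set of at most $s$ elements is met by at most $\beta q^2$ of the progressions. In particular, each set candidate always scores less than $e$, while $c$ scores at least $e$.

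Let $s=\mathrm{OPT}$. Deleting all sets outside an optimal solution puts $p$ ahead of everyone by at least
\[
(1-4\beta)q^2\ge(1-7\beta)n\ge(1-\varepsilon)n+1 .
\]
This action is $(1-\varepsilon)n$-safe, so the assumed algorithm returns a successful action. After that action, $p$ must still be running and have at least $e$ votes, and at least $t$ sets remain. Let $Y$ be their union. The number of indices $i$ with $x+iy\in Y$ has mean $\mu=r|Y|/q$ and variance at most $\mu$. By Chebyshev's inequality,
\[
2\beta\le\frac{\score(p)}{q^2}=\Pr[\text{the progression misses }Y]\le\frac1\mu\le\frac{2s}{\beta|Y|}.
\]
Hence $|Y|\le\mathrm{OPT}/\beta^2$. Trying all $s$ and keeping the best choice of $t$ sets gives a $\beta^{-2}$-approximation.
\end{proof}

Under the Hypergraph Dense versus Random conjecture, \MkU\ has no constant-factor approximation~\cite{CDM17}. Under that conjecture, neither deletion problem is easy at $(1-\varepsilon)n$ for any constant $\varepsilon>0$.

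\subsection{Condorcet and Partition of Voters}

The six problems of Theorem~\ref{t:linear} can be solved with a loss of only $O(\sqrt m)$ in safety. Condorcet-CCPV has the same threshold, but keeping its safety is much harder.

\begin{theorem}\label{t:w1}
Let $\zeta$ be any computable rational-valued function with $0<\zeta(\ell)\le1/\ell$. Given a Condorcet-CCPV instance $I$ and a positive integer $\ell$ with $n/\ell\ge m$, consider the problem of distinguishing whether $I$ has an $(n/\ell)$-safe partition or has no $\zeta(\ell)n$-safe partition. This problem is $\mathrm W[1]$-hard with parameter $\ell$. Under ETH it cannot be solved in time $f(\ell)\,|I|^{o(\ell^2)}$ for any computable $f$.
\end{theorem}

The exponent $\ell^2$ comes from the following standard consequence of the fourth-moment method. It lets one subset of the voters favor any $t$ chosen variables by about $n/\sqrt t$ each.

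\begin{lemma}\label{l:four}
Let $\Omega$ be a multiset of vectors in $\{\pm1\}^J$ such that the coordinates of a uniformly random $\omega\in\Omega$ are unbiased and $4$-wise independent. Let $S\subseteq J$ be nonempty and let $0\le\tau\le1/(4\sqrt{|S|})$. Then there is an $x\in[0,1]^\Omega$ such that $\E[x_\omega\omega_j]$ equals $\tau$ for $j\in S$ and equals $0$ for $j\notin S$.
\end{lemma}
\begin{proof}
The set $Z=\{\E[z_\omega\omega]\mid z\in[-1,1]^\Omega\}$ is compact and convex. Its support function at $\lambda\in\mathbb R^J$ is $\E|Y|$, where $Y=\langle\lambda,\omega\rangle$. We have $\E Y^2=\|\lambda\|_2^2$ and $\E Y^4\le3\|\lambda\|_2^4$. H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ gives $\E|Y|\ge\|\lambda\|_2/\sqrt3$. So $Z$ contains the ball of radius $1/\sqrt3$ about the origin, and in particular the vector $2\tau\mathbf 1_S$. Take $x=(\mathbf 1+z)/2$ for the corresponding $z$.
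\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:w1}]
We reduce from \textsc{Multicolored Clique}. Its input is a graph whose vertex set $J$ is divided into $t$ nonempty classes, and it asks for a clique with one vertex in each class. This problem is $\mathrm W[1]$-hard with parameter $t$, and under ETH it has no $f(t)|J|^{o(t)}$-time algorithm~\cite{CFK15}.

Form a CNF formula on the variables $J$. For each class it has the clause consisting of that class's vertices, and for distinct nonadjacent $i,j$ it has the clause $\neg i\vee\neg j$. A multicolored clique gives a satisfying assignment with exactly $t$ true variables. If there is no such clique, the formula is unsatisfiable. Repeat clauses until their number is a power of two, say $2^h$. Put
\[
\kappa=\lceil\sqrt t\,\rceil,\qquad \tau=1/(4\kappa),\qquad \ell=144\kappa,\qquad \zeta=\zeta(\ell),\qquad L=\lceil\zeta^{-2}\rceil .
\]
The idea is that a falsified clause will give a candidate that no rival beats by much. We use many copies of each clause and order them so that no subset of the voters can have all the copies beaten.

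\begin{construction}
Take a complete binary tree of depth $L+h$. Below each node of depth $L$, label the $2^h$ leaves bijectively with the clauses. Each leaf $\lambda$ has a \emph{block} of candidates. The block consists of a candidate $d_\lambda$ and, for each literal of the leaf's clause, a private \emph{triple} of candidates indexed by $\mathbb Z_3$. The only other candidate is $p$.

Let $Q$ be the least power of two with $Q\ge48\kappa m$. Give each internal node $\nu$ its own row $h_\nu$ of $H_Q$. Let $\Omega$ be a multiset as in Lemma~\ref{l:four}, of size $w=|J|^{O(1)}$; one can be constructed in polynomial time~\cite{ABI86}. Let $\Omega'$ consist of $w$ copies of the vector $-\mathbf 1$. We read $+1$ as true and $-1$ as false.

For each $\omega\in\Omega\uplus\Omega'$, $u\in[Q]$, and $i\in\mathbb Z_3$ there are two votes. One ranks $p$ first and the other ranks $p$ last. Both order the remaining candidates as follows.
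\begin{enumerate}
\item Blocks are contiguous. At each internal node $\nu$, the blocks below the left child all precede those below the right child if $h_\nu(u)=1$, and all follow them otherwise.
\item Within the block of $\lambda$, the triples of the literals that are true under $\omega$ precede $d_\lambda$, and the other triples follow it.
\item Each triple is ordered $i>i+1>i+2$.
\end{enumerate}
\end{construction}

We have $n=12wQ$, so $n/\ell\ge m$. The construction takes time $2^{O(L)}|J|^{O(1)}$. Since $\lead_V(p,c)=0$ for all $c\ne p$, every rival of $p$ belongs to every $D_\delta$. For $W\subseteq V$, let $T_j(W)$ be the sum of $\omega_j$ over the votes in $W$. In $W$, the lead over $d_\lambda$ of a triple member in its block is $T_j(W)$ if the literal is $j$, and is $-T_j(W)$ if the literal is $\neg j$.

\emph{Suppose that $S$ is a multicolored clique.} Take $x$ from Lemma~\ref{l:four}. Let $V_2$ consist of the votes that rank $p$ last and have either $\omega\in\Omega$ and $u\le x_\omega Q$, or $\omega\in\Omega'$ and $u\le\tau Q/2$. Up to a rounding error of at most $6w$, the sum $T_j(V_2)$ equals $\frac32wQ\tau$ for $j\in S$ and $-\frac32wQ\tau$ for $j\notin S$. Since $Q\tau\ge12$, it has the corresponding sign, and its absolute value is at least $wQ\tau=3n/\ell$. In particular, $|V_2|\ge3n/\ell$.

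Every clause is satisfied by $S$, so in $V_2$ each $d_\lambda$ trails some member of its block by at least $3n/\ell$. Each triple forms a majority cycle in $V_2$ with leads $|V_2|/3\ge n/\ell$. Finally, $\lead_{V_1}(p,c)=|V_2|>\lceil n/\ell\rceil$ for all $c\ne p$. By Lemma~\ref{l:safe}, the partition is $(n/\ell)$-safe.

\emph{Suppose that the formula is unsatisfiable.} Take any partition. Within a part all leads of $p$ are equal, and the two parts' values sum to zero. So in one part $W$ all leads of $p$ are at most $0$. We find a candidate $d_\lambda$ that no rival leads by $\zeta n$ or more in $W$. Then $W$ can be neither $V_1$ nor $V_2$ in Lemma~\ref{l:safe}, and the partition is not $\zeta n$-safe.

For an internal node $\nu$, let $b_\nu$ be the sum of $h_\nu(u)$ over the votes in $W$. This is the lead in $W$ of any candidate below the left child of $\nu$ over any candidate below the right child. Call $\nu$ \emph{heavy} if $|b_\nu|\ge\zeta n$. Viewed as vectors indexed by $V$, the $h_\nu$ are orthogonal and have squared norm $n$. Bessel's inequality gives $\sum_\nu b_\nu^2\le n|W|\le n^2$. So at most $L$ nodes are heavy.

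Walk $L$ steps down from the root. At a heavy node, go to the child whose candidates have the positive lead. At any other node, go to a child whose subtree has no more heavy nodes than the other's. The number of heavy nodes in the current subtree falls by at least one at each step until it is zero. So the walk ends at a node of depth $L$ whose subtree has no heavy node.

Set variable $j$ to true exactly when $T_j(W)>0$. This assignment falsifies some clause. Let $\lambda$ be a leaf labeled with that clause below the end of the walk. In $W$, no member of the block of $\lambda$ has a positive lead over $d_\lambda$, and neither does $p$. For a candidate in another block, consider the lowest common ancestor of the two leaves. If that node is heavy, it lies on the walk and $d_\lambda$ has the positive lead. If it is not heavy, the lead is less than $\zeta n$ in absolute value. So $d_\lambda$ is as required.

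Both $\ell$ and $L$ are computable functions of $t$, and $\ell^2=O(t)$. Both claims of the theorem follow.
\end{proof}

Taking $\zeta(\ell)=\alpha/\ell$ shows that, unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time algorithm keeps a fixed fraction $\alpha>0$ of the best safety, even when that safety is at least $m$. Taking $\zeta(\ell)=\varepsilon=1/(2\ell)$ shows that, under ETH, the exponent in Theorem~\ref{t:ptas} cannot be lowered to $o(1/\varepsilon^2)$.

\section{Related Work}

The decision complexity of our problems goes back to~\cite{BTT92,HHR07}, and their approximability with respect to the size of the attack was studied in~\cite{Bre07,BCLN}. These are the closest earlier works. The classical NP-hardness results are hardness at $\delta=0$ in our terminology, and Theorems~\ref{t:sqrt} and~\ref{t:landslide} strengthen nineteen of them. The idea of using one election with two main candidates and many spoilers for several control types comes from~\cite{HHR07}. The link between candidate deletion and \MkU\ is due to Bui et al.~\cite{BCLN}. Their reduction represents elements as candidates, whereas Theorem~\ref{t:mku} represents sets as candidates and gives reductions in both directions.

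Margins have been used as an objective for other attacks. Keller, Hassidim, and Hazon~\cite{KHH19} give additive approximations of the score margin for coalitional manipulation under scoring rules. They note that this finds a winning strategy whenever one with a large enough margin exists, which is the viewpoint that we apply to control. Wilder and Vorobeychik~\cite{WV18} study margin objectives when an election is attacked through social influence. Kouteck\'y, Melissinos, Vu, and Sabater~\cite{KMVS26} solve several attacks by linear programming when voters are divisible, including Condorcet-CCDV. The adding and deleting cases of Theorem~\ref{t:linear} are a direct combination of such linear programs with classical discrepancy rounding. Theorem~\ref{t:sqrt} shows that no polynomial-time method improves on this by more than a constant factor unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}

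For unweighted votes and unique winners, and assuming $\mathrm P\ne\mathrm{NP}$, the 21 standard resistances of plurality, approval, and Condorcet fall into three groups, with thresholds $1$, $\Theta(\sqrt m)$, and $\Theta(n)$. Each group contains problems that are inapproximable in the usual sense. Resistance to voter control protects only those elections in which every successful attack is narrow. Plurality's resistance to candidate control persists when the chair could win by nearly half of the electorate.

Several questions remain. We did not determine the leading constant for the four constructive candidate-partition problems; it lies between $\frac12$ and $1$. For the two deletion problems, we obtain the constant $1$ only under the assumption that \MkU\ has no constant-factor approximation. For Condorcet-CCPV we do not know the best nonconstant ratio to which safety can be approximated. Weighted votes also need further ideas, since the proof of Theorem~\ref{t:tie} reaches an exact tie by changing leads one unit at a time.

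\end{document}
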